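# Optimal Change Detection for Unnormalized Distributions Costs Θ(d√κ) Evaluations per Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many evaluations of two unnormalized densities are needed to detect a change between them almost as quickly as CUSUM. The LPA-CUSUM algorithm of Adibi et al. (2025) approaches the CUSUM delay by calling a log-partition oracle more and more often. Their analysis leaves open how much this, or any other method, must cost.

We answer the question for Gaussian energies in dimension $d$ with condition number $\kappa\ge2$ and Kullback–Leibler divergence at least $D$. Suppose a detector makes $m$ evaluations per observation, and its false alarm probability by time $n$ is at most $n/h$. As $h\to\infty$ with $d\gg\log h$ and $m/d$ fixed, the minimax delay is
$$\frac{\log h}{D}\Big(1+\Theta\Big(\frac{d\sqrt\kappa}{m}\Big)\Big).$$
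The lower bound covers all adaptive detectors, even those that may evaluate arbitrary derivatives. The matching algorithm uses only density values and does not know $D$. For gradient queries, we also prove the same trade-off in Lorden's problem, where only the average run length is constrained.

## 1 INTRODUCTION

Energy-based models specify a density only up to a normalizing constant, which prevents direct use of CUSUM. Adibi et al. (2025) replace the missing quantity $\log(Z_0/Z_1)$ by the average of $i$ unbiased oracle outputs of variance $\sigma^2$. They obtain a delay of about $\log h/(D-\sigma^2/2i)$, which tends to the optimal $\log h/D$ as $i$ grows.

Any such oracle must itself be built from evaluations of the two unnormalized densities. We count these evaluations and ask how far the trade-off can be improved by a better oracle or an entirely different detector. A detector need not sample or normalize, and it receives exact samples from the stream for free. Hardness of sampling or of normalization therefore does not answer the question.

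Throughout,
$$K=\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa}.$$
Our contributions are as follows.

- We prove that every detector making $m$ evaluations per observation is slower than CUSUM by an asymptotic factor of at least $1+Kd/m$ (Theorem 3). The hard pairs are centered Gaussians, so the bound applies to every model class that contains them.
- We construct a detector that attains the factor $1+Cd\sqrt\kappa/m$ on all Gaussian pairs, with $C$ universal (Theorems 1 and 2).
- We show that no oracle allows the LPA-CUSUM multiplier $\gamma$ to exceed about $m/(m+Kd)$ on all pairs. This holds in a large fixed dimension, for every threshold (Theorem 4).
- For gradient queries, we prove the same lower bound under the average run length constraint alone (Theorem 5).

## 2 RELATED WORKS

### 2.1 Change Detection

For known densities, the optimality of CUSUM is due to Lorden (1971), Moustakides (1986) and Lai (1998). Lai also advocated constraints on false alarm probabilities in time windows.

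For unnormalized densities, Wu et al. (2023) use Hyvärinen scores, and Adibi et al. (2025) use thermodynamic integration. Later procedures use MCMC-based e-values (Dombowsky et al., 2026), simulators (Forré and Brenner, 2026), or diffusion-integrated scores of reference samples (Adibi et al., 2026). To our knowledge, the only delay lower bound previously available for unnormalized pairs is the classical $\log h/D$, which does not involve computation.

### 2.2 Partition Function Estimation

Ge et al. (2020) prove query lower bounds for normalizing log-concave densities. Chewi et al. (2023) and Zhou and Suzuki (2026a) show that drawing one high-dimensional Gaussian sample takes $\Omega(\sqrt\kappa\log d)$ gradient queries. These bounds give the algorithm no data, and they do not transfer to detection: Theorem 2 has no factor $\log d$. Zhou and Suzuki (2026b) allow one warm initial sample in a lower bound for non-Gaussian sampling.

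We use several known ideas. Gaussian and Wishart matrices serve as hard instances in Simchowitz et al. (2018) and Braverman et al. (2020), and the latter is our source for the Schur complement argument. Generating the data before the model is the planting method of Achlioptas and Coja-Oghlan (2008). Multilevel Chebyshev trace estimation is due to Hallman and Troester (2021). Grosse et al. (2015) use an exact sample, in a different way, to control a partition function estimate.

## 3 PROBLEM FORMULATION

Under $\mathbb Q_\nu$, the independent observations $X_n\in\mathbb R^d$ have density $P_0$ for $n<\nu$ and $P_1$ for $n\ge\nu$. Under $\mathbb Q_0$ there is no change. A detector is a stopping time $\tau$ for the filtration $\mathcal F_n$ generated by the observations and its own random draws through time $n$. Its delays are
$$L_{\rm WADD}=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_\nu[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}],\qquad L_{\rm CADD}=\sup_{\nu\ge1}\mathbb E_\nu[\tau-\nu\mid\tau\ge\nu].$$

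### 3.1 False Alarm Constraints

For $h>1$ we consider
$$\mathbb E_0[\tau]\ge h,\tag{1}$$
$$\mathbb Q_0(\tau\le n)\le n/h\quad\text{for all }n.\tag{2}$$
CUSUM with threshold $\log h$ satisfies both. So does LPA-CUSUM under its condition $\mathbb E_0e^Y\le1$ on the increment $Y$. Constraint (2) excludes detectors that raise frequent early false alarms while they learn the model.

### 3.2 Access to the Unnormalized Models

Fix $\kappa>1$. Let $\mathcal G$ be the class of pairs $\tilde P_j=Z_jP_j=e^{-V_j}$ with
$$V_j(x)=v_j+\tfrac12(x-\theta_j)^\top A_j(x-\theta_j),\qquad I\preceq A_j\preceq\kappa I.$$
Write $\mathbb D=\mathbb D_{\rm KL}(P_1,P_0)$ and $\Lambda=\log(P_1/P_0)$. Let $\mathcal G_{D,\epsilon}$ consist of the pairs with $D\le\mathbb D\le(1+\epsilon)D$.

The detector knows $d$ and $\kappa$. In one **evaluation**, it chooses a linear functional $\varphi$ on quadratic polynomials and receives $(\varphi V_0,\varphi V_1)$. A value at any point, a partial derivative of any order, and a Laplacian each cost one evaluation.

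A detector has **budget** $m$ if it makes at most $m$ evaluations after each observation. Its choices may depend on everything seen so far. Memory and exact arithmetic are free. A **gradient query** returns the values and gradients of $V_0,V_1$ at one point.

## 4 PROPOSED ALGORITHM

Fix $\mu>0$, which plays the role of $m/d$, and put $\omega=\sqrt\kappa/\mu$. With $T_k$ the Chebyshev polynomial, define
$$r_k(x)=\frac{T_k\big(\frac{\kappa+1-2x}{\kappa-1}\big)}{T_k\big(\frac{\kappa+1}{\kappa-1}\big)}\cdot\frac{1-T_k(1-2x/\kappa)}{2k^2x/\kappa},\qquad q_k(x)=\frac{1-r_k(x)}x,\qquad p_k(x)=\int_1^xq_k.$$
Since $r_k(0)=1$, all three are polynomials of degree less than $2k$. The polynomial $p_k$ approximates the logarithm. Put $f_0=p_1$ and $f_\ell=p_{2^\ell}-p_{2^{\ell-1}}$.

Given a block parameter $b$, let $k=2^L$ be the largest power of two not exceeding $\mu b/500$. For $0\le\ell\le L$, set
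$$t_\ell=2^\ell/\sqrt\kappa,\qquad w_\ell=\min(t_\ell^{1/4},t_\ell^{-1}),\qquad n_\ell=\lceil\mu b\,w_\ell2^{-\ell}/500\rceil.$$

**Algorithm 1 (Anchored Multilevel CUSUM).** Initialize $W=0$ and cut the stream into blocks of $b+1$ observations. For each block, relabeled $X_0,\dots,X_b$:

1. Draw independent $N(0,I)$ vectors $z_0$ and $z_{\ell,a}$, for $\ell\le L$ and $a\le n_\ell$.
2. For $j=0,1$, compute
$$U_j=V_j(X_0)-\tfrac12\nabla V_j(X_0)^\top q_k(A_j)\nabla V_j(X_0)-\tfrac12z_0^\top r_k(A_j)z_0.$$
3. With $M_\ell=f_\ell(A_1)-f_\ell(A_0)$, estimate $\log(Z_0/Z_1)$ by
$$\hat c=U_1-U_0+\sum_{\ell=0}^L\frac1{2n_\ell}\sum_{a=1}^{n_\ell}z_{\ell,a}^\top M_\ell z_{\ell,a}.$$
4. Set $S=\sum_{n=1}^b\log\frac{\tilde P_1(X_n)}{\tilde P_0(X_n)}+b\hat c$ and update $W\leftarrow(W+\gamma S)^+$.
5. Declare a change if $W\ge\log h$.

The work for a block is spread over the next block. We call $X_0$ the anchor. It cancels the first-order bias of the polynomial approximation, which is why the degree need not grow with $d$.

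**Cost.** Central differences are exact for quadratics. A product $A_jz=\nabla V_j(z)-\nabla V_j(0)$ therefore costs at most $4d$ values, or two gradient queries. Since $\sum_\ell w_\ell\le9$, steps 2 and 3 cost at most
$$8k+\sum_\ell2^{\ell+2}n_\ell\le52\mu b/500<\mu b/8$$
such products. The algorithm thus runs with any budget $m\ge\max(2,\mu d)$, using values only. For integer $\mu\ge2$, it also runs with $\mu$ gradient queries per observation.

## 5 THEORETICAL ANALYSIS

We first analyze Algorithm 1 and then give the lower bounds. All proofs are in the supplementary materials.

### 5.1 Controlling the False Alarm

Three lemmas bound the error of $\hat c$ in terms of the Bhattacharyya distance $H=-\log\int\sqrt{P_0P_1}$. By Jensen's inequality, $H\le\mathbb D/2$. For $f$ on $[1,\kappa]$, let
$$[f]=\sup_{x\ne y}\frac{|f(x)-f(y)|\max(x,y)}{|x-y|}.$$

**Lemma 1.** Every pair in $\mathcal G$ satisfies
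$$\|f(A_1)-f(A_0)\|\le[f],\qquad\|f(A_1)-f(A_0)\|_F^2\le16[f]^2H.$$
Moreover, $|\theta_1-\theta_0|^2\le8H$ and $\operatorname{Var}_{P_1}\Lambda\le16\kappa^2H$.

Let $\xi$ be the double sum in step 3 minus its mean. Define the anchor error $\zeta$ by $\hat c=\log(Z_0/Z_1)+\xi+\zeta$.

**Lemma 2.** There is a universal $C_1$ such that $\operatorname{Var}(b\xi)\le C_1\omega bH$ and
$$\log\mathbb Ee^{\gamma b\xi}\le C_1\gamma^2\omega bH\qquad\text{for }0\le\gamma\le1/(C_1\omega).$$

**Lemma 3.** There is $b_0(\kappa,\mu)$ with the following property. If $b\ge b_0$, $0\le\gamma\le1$, and $X_0$ has law $P_0$ or $P_1$, then
$$|\mathbb E\,b\zeta|\le H,\qquad\operatorname{Var}(b\zeta)\le H,\qquad\log\mathbb Ee^{\gamma b\zeta}\le2H.$$

Because both errors scale with $H$, one multiplier works for all pairs. We choose
$$\gamma=\frac1{1+C_1\omega},\qquad b=\Big\lceil\max\Big(b_0,\frac2{\gamma(1-\gamma)}\Big)\Big\rceil.$$

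**Theorem 1.** Algorithm 1 satisfies (1) and (2) for every pair in $\mathcal G$.

### 5.2 Delay Analysis

**Theorem 2.** For every $d$, every $h>1$ and every pair in $\mathcal G$ with $\mathbb D>0$, Algorithm 1 satisfies
$$L_{\rm CADD}\le L_{\rm WADD}\le\Big(1+\frac{3C_1\sqrt\kappa}\mu\Big)\frac{\log h}{\mathbb D}+C_{\kappa,\mu}\Big(1+\frac1{\mathbb D}\Big).$$

### 5.3 Number of Evaluations Needed by Any Detector

Fix $D,\mu>0$ and $\epsilon\in(0,1)$, and put
$$J=\frac{D\mu}{\mu+K}.$$
The main step is a strong converse for testing $P_0$ against $P_1$.

**Lemma 4.** Let $n,d\to\infty$ with $n/d\to0$. Consider tests that see $n$ i.i.d. observations and make at most $(\mu+o(1))dn$ evaluations. Suppose the rejection probability under $P_0$ is at most $e^{-(1+\epsilon)Jn}$ for every pair in $\mathcal G_{D,\epsilon}$. Then the infimum over these pairs of the rejection probability under $P_1$ tends to zero.

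In the proof, $A_0$ is a shifted Gaussian random matrix. Reducing the variance of its entries by a relative amount of order $d^{-1/2}$ makes pre-change data resemble post-change data. Each evaluation reveals only $O(1/d)$ nats about that variance.

**Theorem 3.** Let $h\to\infty$ and $d/\log h\to\infty$. Every detector with budget $\lceil\mu d\rceil$ that satisfies (2) throughout $\mathcal G$ has, for some pair with $\mathbb D\ge D$,
$$L_{\rm WADD}\ge L_{\rm CADD}\ge(1-o(1))\Big(1+\frac K\mu\Big)\frac{\log h}D.$$

**Remark 1.** For $\kappa\ge2$ we have $K\ge\sqrt\kappa/47$, so Theorems 2 and 3 determine the excess delay up to a universal factor. Coming within a factor $1+\epsilon$ of CUSUM takes $\Theta(d\sqrt\kappa/\epsilon)$ evaluations per observation.

A condition on $d$ is necessary. Since $O(d^2)$ values determine the pair, the penalty disappears when $d=o(\log h)$.

### 5.4 Consequence for LPA-CUSUM

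For recursions that compute each increment afresh, the penalty persists in fixed dimension.

**Theorem 4.** Let $d\ge d_0(\kappa,\mu,D,\epsilon)$. Suppose a randomized routine turns one observation into an increment $Y$. For every pair in $\mathcal G_{D,\epsilon}$, assume that $\mathbb E_0e^Y\le1$ and that the routine makes at most $\mu d$ evaluations on average under $P_1$. Then some pair in $\mathcal G_{D,\epsilon}$ has
$$\mathbb E_1Y\le(1+\epsilon)J.$$
In particular, consider LPA-CUSUM with any unbiased oracle within this budget. For some pair in $\mathcal G_{D,\epsilon}$, every multiplier satisfying its false alarm condition obeys
$$\gamma<(1+2\epsilon)\frac\mu{\mu+K}.$$

The delay of LPA-CUSUM is asymptotic to $\log h/(\gamma\mathbb D)$. Its asymptotic optimality therefore requires the $i$ oracle calls together to cost much more than $d\sqrt\kappa$ evaluations.

### 5.5 Lorden's Problem

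**Theorem 5.** Let $\mu\ge1$ be an integer, let $h$ be sufficiently large, and let $d\ge d_0(h,\kappa,\mu,D,\epsilon)$. Every detector that makes at most $\mu$ gradient queries per observation and satisfies (1) throughout $\mathcal G$ has, for some pair with $\mathbb D\ge D$,
$$L_{\rm WADD}\ge(1-\epsilon)\Big(1+\frac K\mu\Big)\frac{\log h}D.$$

The detector may keep all its past answers. The proof uses the fact that the worst case in $L_{\rm WADD}$ ranges over its past random draws as well as past observations. For $\mu,\kappa\ge2$, Algorithm 1 again matches the excess delay up to a universal factor.

**Remark 2.** We do not determine the sharp constant. The upper bound is for Gaussian pairs only. Under (1) alone, the lower bound is proved for gradient queries and not for arbitrary evaluations.

# SUPPLEMENTARY MATERIALS

We use two elementary facts. First, let $Y=z^\top Mz+l^\top z+\text{const}$, with $z$ standard Gaussian and $M$ symmetric. Diagonalizing $M$ gives
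$$\operatorname{Var}Y=2\|M\|_F^2+|l|^2,\qquad\log\mathbb Ee^{\lambda(Y-\mathbb EY)}\le\lambda^2\operatorname{Var}Y\quad\text{if }|\lambda|\,\|M\|\le\tfrac14.\tag{3}$$
Second, if symmetric matrices $A,A'$ have orthonormal eigenpairs $(x_a,e_a)$ and $(y_c,e'_c)$, then
$$\operatorname{tr}f(A)g(A')=\sum_{a,c}\langle e_a,e'_c\rangle^2f(x_a)g(y_c).\tag{4}$$

## A Proof of Lemma 1

The spectra of $f(A_0)$ and $f(A_1)$ lie in a common interval of length at most $[f]$. This gives the operator norm bound.

Put $\bar A=(A_0+A_1)/2$ and $\Delta=\theta_0-\theta_1$. Gaussian integration gives
$$H=\tfrac14\Delta^\top(A_0^{-1}+A_1^{-1})^{-1}\Delta+\tfrac14\log\frac{(\det\bar A)^2}{\det A_0\det A_1}.$$
Both terms are nonnegative, so $|\Delta|^2\le8H$.

Apply (4) to the scalar inequality $x/y-1-\log(x/y)\ge(x-y)^2/(2\max(x,y)^2)$. We obtain
$$\|f(A_j)-f(\bar A)\|_F^2\le2[f]^2\Big(\operatorname{tr}A_j\bar A^{-1}-d+\log\frac{\det\bar A}{\det A_j}\Big).$$
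The brackets for $j=0,1$ sum to at most $4H$. The Frobenius bound follows from the triangle inequality.

Under $P_1$, the variable $\Lambda$ has the form (3) with $M=\frac12A_1^{-1/2}(A_0-A_1)A_1^{-1/2}$ and $|l|\le\kappa|\Delta|$. Taking $f(x)=x$ gives $\|A_1-A_0\|_F^2\le16\kappa^2H$, and the variance bound follows. ∎

## B Proof of Lemma 2

Let $t=k/\sqrt\kappa$ and $x\in[1,\kappa]$. The first factor of $r_k$ has modulus at most $2\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^k\le2e^{-2t}$. With $x=\kappa\sin^2\vartheta$, the second factor equals $\sin^2(k\vartheta)/(k\sin\vartheta)^2$. Hence
$$|r_k(x)|\le2e^{-2t}\min\Big(1,\frac1{t^2x}\Big)\le2e^{-2t}t^{-1/4}x^{-1/8}.\tag{5}$$
Put $g_k=\log-p_k$, so that $g_k'(x)=r_k(x)/x$. For $1\le y<x$ we have $y^{-1/8}-x^{-1/8}\le1-y/x$. Integrating (5) therefore gives $[g_k]\le16e^{-2t}t^{-1/4}$.

Since $f_0=2(x-1)/(\kappa+1)$ and $f_\ell=g_{2^{\ell-1}}-g_{2^\ell}$, we get
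$$[f_\ell]\le36\,t_\ell^{-1/4}e^{-t_\ell}\qquad(\ell\ge0).$$

Also $b/(2n_\ell)\le250\,\omega t_\ell/w_\ell$. By Lemma 1, $b\xi$ is a centered Gaussian quadratic form whose matrix norm and variance are at most
$$C\omega\max_\ell\frac{t_\ell^{3/4}e^{-t_\ell}}{w_\ell}\qquad\text{and}\qquad C\omega bH\sum_\ell\frac{t_\ell^{1/2}e^{-2t_\ell}}{w_\ell},$$
respectively. The maximum is bounded by a universal constant. So is the sum, because the $t_\ell$ form a geometric progression. Now apply (3). ∎

## C Proof of Lemma 3

Write $r=r_k$, $g=g_k$, $\psi(x)=xr(x)$ and $y_j=X_0-\theta_j$. We have $\nabla V_j(X_0)=A_jy_j$ and
$$\log(Z_0/Z_1)=v_1-v_0+\tfrac12\operatorname{tr}(\log A_1-\log A_0).$$
Consequently,
$$2\zeta=y_1^\top\psi(A_1)y_1-y_0^\top\psi(A_0)y_0-z_0^\top\big(r(A_1)-r(A_0)\big)z_0-\operatorname{tr}\big(g(A_1)-g(A_0)\big).$$
Exchanging the two models changes only the sign of $\zeta$. The estimates below apply to both signs, so assume $X_0\sim P_0$. Then $y_0=A_0^{-1/2}z$ with $z$ standard Gaussian, and $y_1=y_0+\Delta$.

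Let $\eta=k^4e^{-2k/\sqrt\kappa}$, and let implied constants depend only on $\kappa$. By (5) and Markov's inequality for derivatives of polynomials, $r,r',r''$ are $O(\eta)$ on $[1,\kappa]$.

As a function of $(z,z_0)$, the variable $2\zeta$ has the form (3) with
$$M=A_0^{-1/2}\big(\psi(A_1)-\psi(A_0)\big)A_0^{-1/2}\oplus\big(r(A_0)-r(A_1)\big),\qquad|l|=2|A_0^{-1/2}\psi(A_1)\Delta|.$$
Lemma 1 gives $\|M\|=O(\eta)$ and $\operatorname{Var}\zeta=O(\eta^2H)$.

For the mean, apply (4) to $A_1$ and $A_0$:
$$2\mathbb E\zeta=\Delta^\top\psi(A_1)\Delta+\sum_{a,c}\langle e_a,e'_c\rangle^2R(x_a,y_c),$$
where
$$R(x,y)=\frac{\psi(x)-\psi(y)}y-\big(r(x)-r(y)\big)-\big(g(x)-g(y)\big).$$
Here $R(y,y)=0$ and $\partial_xR(y,y)=(r+yr')/y-r'-r/y=0$. Thus $|R(x,y)|=O(\eta)(x-y)^2$, and
$$|\mathbb E\zeta|=O(\eta)\big(|\Delta|^2+\|A_1-A_0\|_F^2\big)=O(\eta H).$$
Since $k>\mu b/1000$, we have $b\eta\to0$ as $b\to\infty$. This and (3) prove all three claims. ∎

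## D Proof of Theorems 1 and 2

The block score is a sum of three independent terms:
$$S=\sum_{n=1}^b\Lambda(X_n)+b\xi+b\zeta.$$

**False alarms.** The function $s\mapsto-\log\mathbb E_0e^{s\Lambda}$ is concave, vanishes at $0$ and $1$, and equals $H$ at $1/2$. Its value at $\gamma$ is therefore at least $2\gamma(1-\gamma)H$. Since $C_1\gamma\omega=1-\gamma$, Lemmas 2 and 3 give
$$\log\mathbb E_0e^{\gamma S}\le-\gamma(1-\gamma)bH+2H\le0.$$
By the maximal inequality for nonnegative supermartingales, the sums of $\gamma S$ started at a given block ever reach $\log h$ with probability at most $1/h$. At most $n/2$ blocks are scored by time $n$, so $\mathbb Q_0(\tau\le n)\le n/(2h)$. This proves (2). It also gives
$$\mathbb E_0\tau\ge\sum_{n\ge0}\Big(1-\frac n{2h}\Big)^+\ge h.$$

**Delay.** For a block lying entirely after the change, Lemmas 1–3 give
$$\mathbb E_1S\ge b\mathbb D-H\ge(b-1)\mathbb D,\qquad\operatorname{Var}_1S\le C_{\kappa,\mu}\mathbb D.$$
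Let $N$ be the number of such blocks needed for the sum of $\gamma S$ to reach $\log h$. It is independent of $\mathcal F_{\nu-1}$, and $\tau-\nu+1\le(b+1)(N+2)$.

For a random walk with steps $Y$ of positive mean, the mean overshoot is at most $\mathbb EY^2/\mathbb EY$ (Lorden, 1970). Wald's identity then gives
$$\mathbb EN\le\frac{\log h}{\gamma(b-1)\mathbb D}+1+\frac{C_{\kappa,\mu}}{\mathbb D}.$$
Finally, $b\ge2/(\gamma(1-\gamma))\ge8$, so
$$\frac{b+1}{\gamma(b-1)}\le\frac{1+4/b}\gamma\le\frac1\gamma+2(1-\gamma)\le1+3C_1\omega.\qquad∎$$

## E Proof of Lemma 4

Take $0<\rho<\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ and $D<D_*<(1+\epsilon)D$. Put
$$K_*=\frac{\rho^2}{1-\rho^2},\qquad s=\frac{K_*}{\mu+K_*},\qquad J_*=D_*\Big((1-s)^2+\frac{s^2\mu}{K_*}\Big)=\frac{D_*\mu}{\mu+K_*}.\tag{6}$$
As $\rho$ increases to its upper limit and $D_*\downarrow D$, we have $J_*\to J$. Fix them so that $J_*<(1+\epsilon/2)J$.

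Below, $\eta>0$ is a small constant. The constants in $O(\eta)$ do not depend on $\eta$, while $c>0$ may.

### E.1 The hard pairs

Let $a=\rho+1/\rho$ and $u=\sqrt{4D_*/(K_*d)}$. For a symmetric matrix $B$, take $V_j(x)=\frac12x^\top A_jx$ with
$$A_0=B,\qquad A_1=(1-u)B+(u/\rho)I.$$
Let $\mathcal B$ be the set of $B$ satisfying
$$\|B-aI\|\le2+\eta,\qquad|d^{-1}\operatorname{tr}B^{-1}-\rho|\le\eta,\qquad|d^{-1}\operatorname{tr}B^{-2}-K_*|\le\eta.$$
We have $(a+2)/(a-2)=\big(\frac{1+\rho}{1-\rho}\big)^2<\kappa$. For small $\eta$ and large $d$, one fixed rescaling of $x$ therefore places all these pairs in $\mathcal G$.

Taylor expansion gives, uniformly on $\mathcal B$,
$$\mathbb D=\frac{u^2}4\operatorname{tr}(B^{-1}/\rho-I)^2+O(du^3)=D_*+O(\eta)+o(1),$$
where we used $K_*/\rho^2-1=K_*$. So the pairs lie in $\mathcal G_{D,\epsilon}$.

Let $G$ be the symmetric Gaussian matrix with density proportional to $e^{-d\|G\|_F^2/4}$. Its coordinates in any Frobenius-orthonormal basis are independent $N(0,2/d)$. Set
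$$\sigma_0^2=1-su,\qquad\sigma_1=1,\qquad\alpha_0=1,\qquad\alpha_1=1-u,$$
and let $\pi_j$ be the law of $aI+\sigma_jG$.

Collect the observations as the columns of $X\in\mathbb R^{d\times n}$. Put $\Gamma=X^\top X/d$ and $\mathcal T=\{X:\|\Gamma-\rho I\|\le2\eta\}$. Consider the measure
$$\pi_j(dB)\exp\big(-\tfrac12\langle A_j,XX^\top\rangle\big)\,dX.$$
Let $\mathbb P_j$ be its normalized restriction to $\{B\in\mathcal B\}$, and $\mathbb R_j$ its normalized restriction to $\{X\in\mathcal T\}$.

Under $\mathbb P_j$, the columns of $X$ given $B$ are i.i.d. from $P_j$. Thus $\mathbb P_j$ is a mixture of legitimate instances.

Under $\mathbb R_j$, completing the square shows that
$$B\mid X\ \sim\ aI-\alpha_j\sigma_j^2XX^\top/d+\sigma_jG,\tag{7}$$
and that $X$ has density on $\mathcal T$ proportional to
$$\exp\Big(-\frac d2(a-ju\rho)\operatorname{tr}\Gamma+\frac d4\alpha_j^2\sigma_j^2\|\Gamma\|_F^2\Big).\tag{8}$$

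### E.2 The two restrictions are close

We claim that, for large $d$,
$$\|\mathbb P_j-\mathbb R_j\|_{\rm TV}\le e^{-cd}.\tag{9}$$
The two laws agree after conditioning on $\mathcal B\times\mathcal T$. It therefore suffices to bound $\mathbb P_j(X\notin\mathcal T)$ and $\mathbb R_j(B\notin\mathcal B)$.

**The data are typical under $\mathbb P_j$.** Fix $B\in\mathcal B$. For a unit vector $w$, we have $Xw\sim N(0,A_j^{-1})$. By (3), $w^\top\Gamma w$ is within $\eta/4$ of $d^{-1}\operatorname{tr}A_j^{-1}$ except with probability $2e^{-cd}$.

A union bound over a $1/4$-net of size $9^n$ gives $\|\Gamma-d^{-1}\operatorname{tr}(A_j^{-1})I\|\le\eta/2$, except with probability $2\cdot9^ne^{-cd}$. This suffices, because $n=o(d)$ and $|d^{-1}\operatorname{tr}A_j^{-1}-\rho|\le\eta+O(u)$.

**The spectrum is bounded under $\mathbb R_j$.** Fix $X\in\mathcal T$ and let $\Pi$ project onto its column space. Taking $\rho+2\eta<1$ gives $XX^\top/d\preceq\Pi$. By (7),
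$$\|B-aI\|\le\max_\pm\lambda_{\max}(\pm G+\Pi).$$

For unit vectors $v,w$, we have $\operatorname{Var}(v^\top Gv-w^\top Gw)\le4|v-w|^2/d$. The Sudakov–Fernique inequality states that, of two Gaussian processes with equal means, the one with larger increment variances has larger expected supremum (Adler and Taylor, 2007, Theorem 2.2.3). With $z\sim N(0,I)$ and $y=|(I-\Pi)v|$, it yields
$$\begin{aligned}\mathbb E\lambda_{\max}(G+\Pi)&\le\mathbb E\max_{|v|=1}\Big(\frac{2z^\top v}{\sqrt d}+|\Pi v|^2\Big)\\&\le\mathbb E\Big[\frac{2|\Pi z|}{\sqrt d}+\max_y\Big(\frac{2|z|y}{\sqrt d}+1-y^2\Big)\Big]\le2+2\sqrt{n/d}.\end{aligned}$$
By Gaussian concentration, a Frobenius-1-Lipschitz function of $G$ deviates from its mean by $x$ with probability at most $2e^{-dx^2/4}$. Hence $\|B-aI\|\le2+\eta$ except with probability $e^{-cd}$.

**The traces are typical under $\mathbb R_j$.** Let $f$ be a bounded Lipschitz extension of $x^{-1}$ or $x^{-2}$ from $[a-2-\eta,a+2+\eta]$. By (4) and Cauchy–Schwarz, $d^{-1}\operatorname{tr}f(B)$ is $O(d^{-1/2})$-Lipschitz in Frobenius norm. In (7),
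$$\mathbb E\|B-aI-G\|_F=O(\sqrt n)=o(\sqrt d).$$
By Wigner's theorem, the conditional mean of $d^{-1}\operatorname{tr}f(B)$ therefore converges, uniformly in $X$, to
$$\frac1{2\pi}\int_{-2}^2f(a+x)\sqrt{4-x^2}\,dx.$$
This equals $\rho$ for $x^{-1}$, and $-d\rho/da=K_*$ for $x^{-2}$. Gaussian concentration completes the proof of (9).

### E.3 Information in the observations

By (8), the log-likelihood ratio $\mathcal L_X$ of $X$ under $\mathbb R_1$ against $\mathbb R_0$ is a constant plus
$$F(\Gamma)=\frac{du\rho}2\operatorname{tr}\Gamma-\frac{du}4(2-s-u)\|\Gamma\|_F^2.$$
Its gradient is $\frac{du}2(\rho I-(2-s-u)\Gamma)$. On $\mathcal T$, for large $d$,
$$\|\nabla F\|_F^2\le\frac{d^2u^2n}4\big((1-s)^2\rho^2+O(\eta)\big).$$

The density of $\Gamma$ is (8) multiplied by $(\det\Gamma)^{(d-n-1)/2}$, on the convex set $\|\Gamma-\rho I\|\le2\eta$. The Hessian of its negative logarithm is at least
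$$\lambda=\frac{d-n-1}{2(\rho+2\eta)^2}-\frac d2=\frac d{2K_*}(1-O(\eta)).$$
The same bound holds for the $\mathbb R_0$-law tilted by $e^{tF}$, for every $0\le t\le1$.

The Brascamp–Lieb (1976) inequality gives $\operatorname{Var}F\le\mathbb E\|\nabla F\|_F^2/\lambda$ for any such density. Hence each tilted variance satisfies
$$\operatorname{Var}_tF\le2nD_*\big((1-s)^2\rho^2+O(\eta)\big).$$
The mean of $\mathcal L_X$ under $\mathbb R_1$ equals $\int_0^1t\operatorname{Var}_tF\,dt$. So $\mathcal L_X$ has variance $O(n)$ and mean at most
$$nD_*\big((1-s)^2\rho^2+O(\eta)\big).\tag{10}$$

### E.4 Information in the evaluations

Condition on $X$ and on the test's random draws. The answer to an evaluation is determined by one inner product $\langle B,E\rangle$. After orthogonalizing and padding, we may assume that the test observes $\langle B,E_k\rangle$ for adaptively chosen orthonormal symmetric matrices $E_1,\dots,E_N$. Here $N=(\mu+o(1))dn<d(d+1)/2$.

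Let $\bar B_j$ be the mean in (7), so that $\bar B_1-\bar B_0=(1-s)uXX^\top/d$. Define
$$z_k=\sqrt{d/2}\,\langle B-\bar B_1,E_k\rangle,\qquad\delta_k=\sqrt{d/2}\,\langle\bar B_1-\bar B_0,E_k\rangle.$$
Given the earlier answers, $z_k$ is $N(0,1)$ under $\mathbb R_1$ and $N(-\delta_k,\sigma_0^2)$ under $\mathbb R_0$. The log-likelihood ratio of the answers is therefore
$$\sum_k\Big(\log\sigma_0+\frac{\sigma_0^{-2}-1}2z_k^2\Big)+\sigma_0^{-2}\sum_k\delta_kz_k+\frac{\sigma_0^{-2}}2\sum_k\delta_k^2.$$

Under $\mathbb R_1$, the first sum has variance $O(Nu^2)=O(n)$ and mean
$$(1+o(1))\,Ns^2u^2/4=(1+o(1))\,nD_*s^2\mu/K_*.\tag{11}$$
Bessel's inequality bounds the last term, whatever the test does, by
$$\frac d{4\sigma_0^2}(1-s)^2u^2\|\Gamma\|_F^2\le nD_*\big((1-s)^2(1-\rho^2)+O(\eta)\big).\tag{12}$$
The middle term is thus a martingale with mean zero and variance $O(n)$.

### E.5 Conclusion

The bounds (10)–(12) sum to $n(J_*+O(\eta))$. Choose $\eta$ small. By Chebyshev's inequality, the log-likelihood ratio of everything the test sees is at most $(1+3\epsilon/4)Jn$ with $\mathbb R_1$-probability tending to one. Using (9) twice,
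$$\mathbb P_1(\text{reject})\le o(1)+e^{(1+3\epsilon/4)Jn}\big(e^{-(1+\epsilon)Jn}+e^{-cd}\big)\to0.$$
The left side is an average of the test's power over pairs in $\mathcal G_{D,\epsilon}$. ∎

## F Proof of Theorem 3

Let $n=\lfloor\log h/((1+2\epsilon)J)\rfloor$, and consider the test that rejects when $\tau\le n$. By (2), its error under $P_0$ is at most $n/h\le e^{-(1+\epsilon)Jn}$ for large $h$.

Lemma 4 supplies pairs with $\mathbb Q_1(\tau>n)\to1$. For these,
$$L_{\rm CADD}\ge\mathbb E_1[\tau-1]\ge(1-o(1))n.$$
Now let $\epsilon\downarrow0$. ∎

## G Proof of Theorem 4

Suppose that, along a sequence $d\to\infty$, some routine has $\mathbb E_1Y>(1+\epsilon)J$ throughout $\mathcal G_{D,\epsilon}$. Since $\mathbb E_1e^{Y-\Lambda}=\mathbb E_0e^Y\le1$, Lemma 1 gives $\mathbb E_1(Y^+)^2\le C$, with $C$ depending only on $\kappa$ and $D$.

Fix a large constant $M$. If the routine needs more than $M^2\mu d$ evaluations, abort it and set $Y'=-M$. Otherwise set $Y'=\max(Y,-M)$. Under $P_1$, an abort has probability at most $M^{-2}$. Hence
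$$\mathbb E_0e^{Y'}\le1+e^{-M},\qquad\mathbb E_1Y'\ge\mathbb E_1Y-\frac{1+\sqrt C}M,\qquad\mathbb E_1Y'^2\le C+M^2.$$

Run this routine on $n=\lfloor\sqrt d\rfloor$ observations. Stop and accept if it needs more than $(1+n^{-1/4})\mu dn$ evaluations in total. Otherwise reject exactly when $\sum Y'\ge(1+2\epsilon/3)Jn$.

For large $M$, Chebyshev's inequality, applied to both the cost and the sum, shows that the power tends to one uniformly. Markov's inequality bounds the error under $P_0$ by
$$(1+e^{-M})^ne^{-(1+2\epsilon/3)Jn}\le e^{-(1+\epsilon/2)Jn}.$$
This contradicts Lemma 4 with $\epsilon/2$ in place of $\epsilon$.

For LPA-CUSUM, $\mathbb E_1Y=\gamma\mathbb D\ge\gamma D$. By Jensen's inequality, decreasing $\gamma$ preserves $\mathbb E_0e^Y\le1$. If the last claim failed, the single multiplier $(1+2\epsilon)J/D$ would therefore be valid for every pair in $\mathcal G_{D,\epsilon}$. This contradicts the first claim. ∎

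## H Proof of Theorem 5

Use the notation (6). Choose $\rho$, $D_*$ and $\alpha>1$ so that $\alpha^2(1-\epsilon/2)J_*\le J$. Fix a large $h$ and put $n=\lfloor(1-\epsilon/2)\log h/J\rfloor$.

Suppose the claim fails along a sequence $d\to\infty$. Markov's inequality then bounds the conditional probability of a delay longer than $n$ by $1-\epsilon/2$. For every pair with $\mathbb D\ge D$, a change of measure gives, almost surely on $\{\tau>\nu\}$,
$$\mathbb E_0\Big[\mathbf 1_{\{\tau\le\nu+n\}}\exp\sum_{i=\nu+1}^{\nu+n}\Lambda(X_i)\ \Big|\ \mathcal F_\nu\Big]\ge\epsilon/2.\tag{13}$$

### H.1 The hard pairs

Take centered pairs with $v_j=0$, $A_0=B$ and $A_1=B+\delta I$. Set
$$\delta^2=\frac{4D_*d}{K_*^2(1+K_*)},\qquad k=\lfloor d/\rho^2\rfloor,\qquad t=\lfloor s(1+K_*)\delta\rfloor.$$
Let $\mathbb P$ and $\mathbb P'$ be the no-change laws when $B$ is Wishart $W_d(k,I)$ and $W_d(k+t,I)$, respectively. Below, $\mathbb E$ refers to $\mathbb P$.

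Under both laws, the extreme eigenvalues of $B/d$ converge in probability to $(1/\rho\pm1)^2$. The Marchenko–Pastur law also gives $d\operatorname{tr}B^{-2}\to K_*^2(1+K_*)$ (Bai and Silverstein, 2010). Taylor expansion yields $\mathbb D\to D_*$ and $\log\int P_1^2/P_0\to2D_*$.

So, with probability tending to one under both laws, $B$ lies in a set $\mathcal B$ on which three properties hold:

- the pair belongs to $\mathcal G$ after a deterministic rescaling;
- $\mathbb D\ge D$;
- $\int P_1^2/P_0\le e^{3D_*}$.

Under $\mathbb P$, the trace $\operatorname{tr}B^{-1}$ has mean $d/(k-d-1)=K_*+O(1/d)$ and variance $O(d^{-2})$ (von Rosen, 1988). Hence there is $\mathcal B'\subset\mathcal B$, with $\mathbb P(\mathcal B')\to1$, on which uniformly
$$\Lambda(x)=\tfrac12\log\det(I+\delta B^{-1})-\tfrac\delta2|x|^2=-\tfrac\delta2(|x|^2-K_*)-D_*+o(1).\tag{14}$$

### H.2 The likelihood ratio of the transcript

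A gradient query at $x$ reveals exactly $Bx$. We may assume that the queries are orthonormal, that there are exactly $\mu$ per step, and that they continue after the alarm.

Consider the transcript after $T$ observations, collected in $X$, and $N$ queries, collected in $Q$. Both $T$ and $N$ stay bounded as $d\to\infty$. Let $R$ be an orthonormal basis of the complement of the queries, and let $C=(R^\top B^{-1}R)^{-1}$ be the Schur complement of $Q^\top BQ$.

Each query is a function of the preceding transcript. By induction and Fubini's theorem, the posterior density of $B$ is therefore the prior times the data likelihood, restricted to the affine space on which $BQ$ equals the answers. On that space, $C$ is an affine coordinate and $\det B=\det(Q^\top BQ)\det C$. Under $\mathbb P$, the posterior is thus
$$C\sim W_{d-N}(k+T-N,\Sigma),\qquad\Sigma=(I+R^\top XX^\top R)^{-1}.$$
Since $d\mathbb P'/d\mathbb P\propto(\det B)^{t/2}$, the likelihood ratio of the transcript is a deterministic multiple of $\big(\det(Q^\top BQ)\det\Sigma\big)^{t/2}$. It changes as follows.

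- A new query $Rw$ multiplies $\det(Q^\top BQ)$ by $w^\top Cw$ and divides $\det\Sigma$ by $w^\top\Sigma w$. Given the past, the quotient $\chi=w^\top Cw/w^\top\Sigma w$ has law $\chi^2_{k+T-N}$.
- A new observation $x$ divides $\det\Sigma$ by $1+y$, where $y=x^\top R\Sigma R^\top x\le|x|^2$. Given $B$, we have $R^\top x\sim N(0,C^{-1})$. So given the past, $y$ is a ratio $\chi^2_{d-N}/\chi^2_{k+T-d+1}$ of independent variables.

These conditional laws do not depend on the past. The likelihood ratio is therefore a product of independent factors $\chi^{t/2}/\mathbb E\chi^{t/2}$ and $(1+y)^{-t/2}/\mathbb E(1+y)^{-t/2}$.

Let $z$ denote a standard normal variable. The central limit theorem gives, for an observation, the joint limits
$$-\tfrac\delta2(y-K_*)\Rightarrow\sqrt{2D_*}\,z,\qquad-\tfrac t2\log\tfrac{1+y}{1+K_*}\Rightarrow s\sqrt{2D_*}\,z.$$
For a query it gives $\frac t2\log(\chi/k)\Rightarrow s\sqrt{2D_*/K_*}\,z$.

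The exponential moments used below also converge. Indeed, for $r\asymp d$, each fixed exponential moment of $\sqrt d\log(\chi_r^2/r)$ is bounded for large $d$. Moreover, $y-K_*\ge K_*\log(y/K_*)$ and $\big|\log\frac{1+y}{1+K_*}\big|\le|\log(y/K_*)|$.

### H.3 False alarms in each window

Fix $\nu$ and let $\mathcal H$ be the transcript through time $\nu$. Let $M$ be the product of the likelihood ratio factors in the next $n$ steps, and put
$$\Psi=\sum_{i=\nu+1}^{\nu+n}\big(-\tfrac\delta2(y_i-K_*)-D_*\big).$$
The pair $(M,\Psi)$ is independent of $\mathcal H$. The limits above and (6) give
$$\mathbb E[e^{\alpha\Psi}M^{1-\alpha}]\to e^{\alpha(\alpha-1)nJ_*}.$$

Combine (13), (14), the bound $y_i\le|X_i|^2$ and Hölder's inequality. On $\{\tau>\nu\}$,
$$\begin{aligned}(\epsilon/2-o(1))\,\mathbb P(\mathcal B'\mid\mathcal H)&\le\mathbb E[\mathbf 1_{\{\tau\le\nu+n\}}e^\Psi\mid\mathcal H]\\&\le\mathbb P'(\tau\le\nu+n\mid\mathcal H)^{1-1/\alpha}\;\mathbb E[e^{\alpha\Psi}M^{1-\alpha}]^{1/\alpha}.\end{aligned}$$

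The event $\{\mathbb P(\mathcal B'\mid\mathcal H)<1/2\}$ has vanishing $\mathbb P$-probability. Its $\mathbb P'$-probability also vanishes, because the likelihood ratio of $\mathcal H$ has bounded second moment. Outside this event, on $\{\tau>\nu\}$,
$$\mathbb P'(\tau\le\nu+n\mid\mathcal H)\ge c\,e^{-\alpha nJ_*}\ge p:=c\,h^{-1/\alpha},$$
where $c$ depends only on $\epsilon$ and $\alpha$. Consequently $\mathbb P'(\tau>jn)\le(1-p)^j+o(1)$ for each fixed $j$.

It remains to control late times. For each $B\in\mathcal B$, (13) and Cauchy–Schwarz give a conditional alarm probability of at least $p_0=\epsilon^2e^{-3nD_*}/4$ in every window. Averaging (1) over $\mathcal B$ gives, for every fixed $j$,
$$h\,\mathbb P'(\mathcal B)\le n\sum_{i<j}\mathbb P'(\tau>in)+\frac n{p_0}\mathbb P'(\tau>jn).$$
Let $d\to\infty$ and then $j\to\infty$. We obtain $h\le n/p=O(h^{1/\alpha}\log h)$, which is false for large $h$. ∎
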